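# Twice differentiability of distance functions along normal rays in arbitrary Minkowski spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\delta$ be the distance from a closed set $K\subseteq\mathbf R^n$ with respect to a norm $\phi$. For uniformly convex norms of class $\mathscr C^2$, Kolasiński and Santilli proved that $\delta$ is pointwise twice differentiable along the whole of almost every normal ray. We determine all norms for which a statement of this kind holds. They are the norms whose second difference quotients are bounded at each single point of the unit sphere, so neither uniform convexity nor $\mathscr C^2$ regularity is needed. We also prove that, on every ray in whose direction $\phi$ has a nondegenerate Taylor expansion of order $k\ge2$, pointwise differentiability of $\delta$ of order $k$ holds either everywhere or nowhere. This removes the residual set from the structure theorem of Kolasiński and Santilli and settles the problem they posed about it. The nondegeneracy cannot be omitted, even for real analytic strictly convex norms.

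## 1 Introduction

Notation is collected in section 2.1.

Let $n\ge2$, let $\phi$ be a norm on $\mathbf R^n$ with unit sphere $S$, and let $K\subseteq\mathbf R^n$ be closed and nonempty. Put
$$\delta(x)=\delta^\phi_K(x)=\min\{\phi(x-a):a\in K\}.$$
A function is *pointwise differentiable of order $k$* at $x$ if it differs from a polynomial by $o(|y-x|^k)$ as $y\to x$. We write $\Sigma^\phi_k(K)$ for the set of points outside $K$ at which $\delta$ lacks this property. For $a\in K$ and $\eta\in S$ define
$$r(a,\eta)=\sup\{t\ge0:\delta(a+t\eta)=t\},\qquad I(a,\eta)=\{a+t\eta:0<t<r(a,\eta)\}.$$
The pairs with $r(a,\eta)>0$ form the unit normal bundle $N^\phi(K)$, and the corresponding sets $I(a,\eta)$ are the *rays*. The endpoints $a+r(a,\eta)\eta$ of the bounded rays form the cut locus $\operatorname{Cut}^\phi(K)$. Every point outside $K$ lies on a ray or in the cut locus. We are concerned with the sets
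$$Z_k=\{(a,\eta)\in N^\phi(K): I(a,\eta)\cap\Sigma^\phi_k(K)\neq\varnothing\}.$$

If $\operatorname{grad}\phi$ is Lipschitz on $S$, then $\delta$ is locally semiconcave outside $K$ (see [Za], [RZ]), and Alexandrov's theorem [Al] gives $\mathscr L^n(\Sigma^\phi_2(K))=0$. Related results on the nearest point projection are in [As], [Ab] and, for $\ell^p$ norms with $2<p<\infty$, in [Sj]. A null set can meet every ray, so these results do not control $Z_2$.

The first result on $Z_2$ for general closed sets is due to Kolasiński and Santilli. Call $\phi$ *uniformly convex* if $\phi-c|\cdot|$ is convex for some $c>0$. Set $K_\sigma=\{a+t\eta:0<\sigma t\le r(a,\eta)\}$ and
$$\underline r(a,\eta)=\sup\bigl(\{0\}\cup\{\sigma t:\sigma>1,\ 0<t<r(a,\eta),\ K_\sigma\text{ has density }1\text{ at }a+t\eta\}\bigr).$$

**1.1 Theorem** ([KS, Theorem 1.5]). *Let $\phi$ be uniformly convex and of class $\mathscr C^2$ away from $0$. Then $\underline r=r$ at $\mathscr H^{n-1}$ almost all points of $N^\phi(K)$, and*
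$$\Sigma_2^\phi(K)=\operatorname{Cut}^\phi(K)\cup\{a+t\eta:(a,\eta)\in Z,\ 0<t<\underline r(a,\eta)\}\cup R,$$
*where $\mathscr H^{n-1}(Z)=0$ and $R\subseteq\{a+t\eta:\underline r(a,\eta)\le t<r(a,\eta)\}$. In particular $\mathscr H^{n-1}(Z_2)=0$.*

The residual set $R$ is not identified in [KS], where it is asked whether the last inclusion is an equality.

More recently, Cannarsa, Cheng, Hong and Wei [CCHW, Theorem 3.8] showed that twice differentiability propagates *forward* along calibrated curves, with the Hessian solving a Riccati equation. They work with Tonelli Hamiltonians on compact manifolds, which are of class $\mathscr C^2$ with positive definite fibre Hessian. They obtain backward propagation under an additional $\mathscr C^{1,1}$ condition on the solution.

### 1.1 The main results

Our first theorem characterises the norms for which almost every ray is regular.

**1.2 Theorem.** *For an arbitrary norm $\phi$ on $\mathbf R^n$ the following are equivalent.*

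*(a) For each $\eta\in S$,*
$$\limsup_{v\to0}\frac{\phi(\eta+v)+\phi(\eta-v)-2}{|v|^2}<\infty.\tag{1}$$

*(b) $\mathscr L^n(\Sigma_2^\phi(K))=0$ for every nonempty closed set $K$.*

*(c) For every nonempty closed set $K$, almost every $x\notin K$ has a nearest point $a\in K$ such that $\delta$ is pointwise twice differentiable at **every** point of the segment $(a,x]$, with second differential locally Lipschitz along that segment.*

*If these conditions hold and $\phi$ is strictly convex, then for every nonempty closed set $K$*
$$\mathscr L^n\Bigl(\bigcup\{I(a,\eta):(a,\eta)\in Z_2\}\Bigr)=0.$$
*If they hold and $\phi$ is uniformly convex, then also $\mathscr H^{n-1}(Z_2)=0$.*

No uniformity in $\eta$ is required in (1). The theorem applies to every norm of class $\mathscr C^{1,1}$ on $S$, including norms with flat faces. It applies to the $\ell^p$ norm exactly when $2\le p<\infty$, whereas 1.1 covers only $p=2$. Without strict convexity a point may have many nearest points, and (c) makes an assertion about only one of them.

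The proof of 1.1 rests on a Lipschitz estimate for the direction of the rays, which requires uniform convexity. We use no regularity of the directions beyond measurability. Instead, we translate each ray by $\tau(\operatorname{grad}\delta\cdot e)e$, where $e$ is a fixed unit vector. This map has Jacobian $1+\tau\,\partial_e^2\delta$, and the translated rays are again the rays of a $1$-Lipschitz function. Both families therefore satisfy a volume contraction inequality known from the Monge problem. Comparing the two inequalities gives a Lipschitz estimate for $\partial_e^2\delta$ along the rays.

The second theorem concerns a single ray and has no exceptional set.

**1.3 Theorem.** *Let $k\ge2$ and $(a,\eta)\in N^\phi(K)$. Suppose $\phi$ is pointwise differentiable of order $k$ at $\eta$, and the restriction $H$ of its second differential at $\eta$ to $T=\ker \mathrm D\phi(\eta)$ is positive definite.*

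*(a) The ray $I(a,\eta)$ is either contained in $\Sigma_k^\phi(K)$ or disjoint from it. In the second case the restrictions $Q_t$ to $T$ of the second differentials of $\delta$ at $a+t\eta$ satisfy*
$$Q_t=Q_s\bigl(\mathbf I+(t-s)H^{-1}Q_s\bigr)^{-1}\qquad\text{for }0<s,t<r(a,\eta).$$

*(b) If $r(a,\eta)<\infty$, then $a+r(a,\eta)\eta\in\Sigma_2^\phi(K)$.*

The formula is the classical Riccati evolution. Under the hypotheses of 1.1, part (b) is in [KS], and forward propagation for $k=2$ is the analogue of the result of [CCHW]. The new points are the unconditional backward propagation, the orders $k\ge3$, and the fact that $\phi$ is constrained at one point only. Theorem 4.3 shows that positive definiteness cannot be dropped.

Combining 1.2 and 1.3 gives the following.

**1.4 Corollary.** *If $\phi$ is uniformly convex and of class $\mathscr C^k$ away from $0$, with $k\ge2$, then $\mathscr H^{n-1}(Z_2)=0$ and*
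$$\Sigma_k^\phi(K)=\operatorname{Cut}^\phi(K)\cup\bigcup\{I(a,\eta):(a,\eta)\in Z_k\}.$$

Thus neither $\underline r$ nor $R$ is needed to describe $\Sigma_2^\phi(K)$. The set $R$ of 1.1 consists exactly of the points $a+t\eta\in I(a,\eta)$ with $(a,\eta)\in Z_2$ and $t\ge\underline r(a,\eta)$. The answer to the question in [KS] is negative; see 4.2.

### 1.2 Applications

**The eikonal equation.** The function $\delta$ is a viscosity solution of $\phi^*(\operatorname{grad}u)=1$ outside $K$, where $\phi^*$ is the dual norm. Theorem 1.2 gives second order expansions along entire characteristics for Hamiltonians $\phi^*$ with unbounded second derivatives, such as the $\ell^q$ norms with $1<q<2$.

**The nearest point projection.** Under the hypotheses of 1.1, the multivalued nearest point projection is differentiable at $x\notin K$ if and only if $x\notin\Sigma_2^\phi(K)$; see [KS, §2.3]. By 1.4 it is differentiable at all points of a ray or at none. So the principal curvatures of the level sets of $\delta$, used in [HS], exist along a whole ray once they exist at one of its points.

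## 2 Preliminaries

### 2.1 Notation

We write $x\cdot y$ and $|x|$ for the Euclidean product and norm, $\mathscr L^n$ for outer Lebesgue measure, and $\mathscr H^{n-1}$ for Hausdorff measure. Symmetric bilinear forms are identified with symmetric linear maps, and $\mathbf I$ is the identity. The pointwise second differential of $\delta$ at $x$, when it exists, is $Q(x)$.

We use the area and coarea formulas [Fe, 3.2.3, 3.2.11]. We also use three standard facts about Borel sets [Ke, 14.12, 15.1, 18.18]: maps with Borel graph are Borel, injective Borel maps send Borel sets to Borel sets, and a Borel set with compact sections admits a Borel selection.

### 2.2 Basic concepts

In this section $\phi$ is an arbitrary norm.

**2.1 Remark.** Let $\eta\in S$ and let $p$ be a subgradient of $\phi$ at $\eta$, so that $p\cdot\eta=1$. The function
$$L(v)=L_\eta(v)=\phi(\eta+v)-1-p\cdot v$$
is convex and nonnegative, and $L(0)=0$. Given $(a,\eta)\in N^\phi(K)$, put
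$$u_t(v)=\delta(a+t\eta+v)-t-p\cdot v.$$
The inequality $\delta(y)-\delta(x)\le\phi(y-x)$ becomes
$$u_t(v)\le u_s(w)+(t-s)L\Bigl(\frac{v-w}{t-s}\Bigr)\qquad\text{for }s<t,\ v,w\in\mathbf R^n.\tag{2}$$
In particular,
$$u_t\le u_s\qquad\text{for }s<t.\tag{3}$$
If $0<t<r_0<r(a,\eta)$, then $u_0(0)=u_{r_0}(0)=0$, and (2) gives
$$-(r_0-t)L\Bigl(\frac{-v}{r_0-t}\Bigr)\le u_t(v)\le tL\Bigl(\frac vt\Bigr).\tag{4}$$

Rays can cross when $\phi$ is not strictly convex. We select a disjoint family by a secondary Euclidean minimisation, a device from optimal transport; see [AKP], [C2].

**2.2 Definition.** Let $\preceq$ be the lexicographic order on $\mathbf R^2$, and put
$$\Phi(v)=(\phi(v),|v|),\qquad \Delta(x)=\min\{\Phi(x-a):a\in K\}.$$
A map $W=(W_1,W_2):X\to\mathbf R^2$, where $X\subseteq\mathbf R^n$, is *nonexpansive* if $W(y)-W(x)\preceq\Phi(y-x)$ for all $x,y\in X$.

**2.3 Remark.** We have $\Phi(v+w)\preceq\Phi(v)+\Phi(w)$. For $v,w\ne0$, equality forces $w$ to be a positive multiple of $v$. Hence, if $W$ is nonexpansive and $v,w\neq0$,
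$$W(x)-W(x-v)=\Phi(v)\ \text{ and }\ W(x+w)-W(x)=\Phi(w)\quad\text{imply}\quad w\in(0,\infty)v.\tag{5}$$
The maps $\Delta$ and $-\Delta$ are nonexpansive. They are Borel, because $\Delta_1=\delta$ and $\Delta_2$ is lower semicontinuous.

**2.4 Definition.** For $a\in K$ and $\eta\in S$, the numbers $t\ge0$ with $\Delta(a+t\eta)=t\Phi(\eta)$ form an interval. Let $r^*(a,\eta)\le r(a,\eta)$ be its supremum. The nonempty sets $\{a+t\eta:0<t<r^*(a,\eta)\}$ are the *selected rays*. For $h\ge0$ put
$$\Omega_h=\{a+t\eta:a\in K,\ \eta\in S,\ h<t<r^*(a,\eta)-h\},\qquad\Omega=\Omega_0.$$

**2.5 Remark.** By (5), each $x\in\Omega$ lies on exactly one selected ray. Let $\nu(x)\in S$ be its direction. The graph of $\nu|\Omega_h$ consists of the pairs $(x,\eta)$ such that $\delta(x)>h$, $x-\delta(x)\eta\in K$, and $\Delta(x+q\eta)=(\delta(x)+q)\Phi(\eta)$ for some rational $q>h$. Thus $\Omega_h$ and $\nu$ are Borel.

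We define $F_s(x)=x+s\nu(x)$ whenever this point lies on the selected ray of $x$. The map $F_s$ is injective, with inverse $F_{-s}$.

If $\phi$ is strictly convex, the argument for (5) works with $\phi$ and $\delta$ in place of $\Phi$ and $W$. It shows that $a$ is the only nearest point of each point of $I(a,\eta)$. In this case $r^*=r$, and all rays are selected.

### 2.3 Auxiliary results

The next lemma is a version of the area estimates of Bianchini and Gloyer [BG] and Caravenna [C1], [C2]. The approximation by cones is their method. We prove the form that we need.

**2.6 Lemma.** *Let $W:X\to\mathbf R^2$ be nonexpansive, let $0<s<h$, and put*
$$\Gamma=\{(x,\eta)\in X\times S:x+h\eta\in X,\ W(x+h\eta)-W(x)=h\Phi(\eta)\}.$$
*Suppose $A\subseteq X$ and $W|A$ are Borel, and some Borel map $\mu:A\to S$ has its graph in $\Gamma$. Then*
$$\mathscr L^n\bigl(\{x+s\eta:(x,\eta)\in\Gamma,\ x\in A\}\bigr)\ge(1-s/h)^n\mathscr L^n(A).$$

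*Proof.* By Lusin's theorem we may assume that $A$ is compact and that $\mu$ and $W|A$ are continuous. Then $y(x)=x+h\mu(x)$ and $W(y(x))=W(x)+h\Phi(\mu(x))$ are continuous in $x\in A$. On $A\times A$ define
$$\alpha(x,z)=\frac{\phi(y(z)-x)^2+h^2}{2h}-W_1(y(z))+W_1(x),$$
$$\beta(x,z)=|y(z)-x|-W_2(y(z))+W_2(x).$$
Both functions are continuous and vanish on the diagonal, and $\alpha\ge0$. If $\alpha(x,z)=0$, then $\phi(y(z)-x)=h=W_1(y(z))-W_1(x)$, and so $\beta(x,z)\ge0$. If also $\beta(x,z)=0$, then $(x,(y(z)-x)/h)\in\Gamma$.

For each positive integer $j$ choose a finite ordered set $A_j\subseteq A$ such that
$$\min_{z\in A_j}(j\alpha+\beta)(x,z)\le1/j\qquad\text{for all }x\in A.$$
Let $z_j(x)$ be the first minimiser. Put $\theta=s/h$ and $f_j(x)=(1-\theta)x+\theta y(z_j(x))$.

We claim that $f_j$ is injective. Suppose $f_j(x)=f_j(x')$, and set $w=y(z_j(x))-x$ and $w'=y(z_j(x'))-x'$. Then
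$$y(z_j(x'))-x=\theta w+(1-\theta)w',\qquad y(z_j(x))-x'=\theta w'+(1-\theta)w.$$
Let $c(v)=j\phi(v)^2/(2h)+|v|$. We add the minimality inequalities for $x$ and $x'$. The terms involving $W$ cancel, and we get
$$c(w)+c(w')\le c(\theta w+(1-\theta)w')+c(\theta w'+(1-\theta)w).$$
The function $c$ is strictly convex: $\phi^2$ is strictly convex on lines through $0$, and $|\cdot|$ is strictly convex on all other lines. Hence $w=w'$ and $x=x'$.

On each of finitely many Borel pieces of $A$, the map $f_j$ is a homothety of ratio $1-\theta$. It therefore multiplies measure by $(1-\theta)^n$.

Let $U$ be an open set containing the set in the statement. For $x\in A$, every limit point $z$ of $z_j(x)$ satisfies $\alpha(x,z)=0$ and $\beta(x,z)\le0$, hence $\beta(x,z)=0$. So $f_j(x)\in U$ for all large $j$. Consequently
$$\mathscr L^n(U)\ge(1-\theta)^n\mathscr L^n(f_j^{-1}(U))\longrightarrow(1-\theta)^n\mathscr L^n(A).\qquad\square$$

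**2.7 Corollary.**

*(a) $\mathscr L^n(\mathbf R^n\setminus(K\cup\Omega))=0$.*

*(b) $\mathscr L^n(F_s(A))\ge(1-|s|/h)^n\mathscr L^n(A)$ whenever $A\subseteq\Omega_h$ is Borel and $|s|<h$.*

*(c) For every $s$, the map $F_s$ sends null subsets of its domain to null sets.*

*Proof.* (a) Let $A$ be a nonempty compact set disjoint from $K\cup\Omega$, and let $0<s<h<\min_A\delta$. Choose a Borel map $a:A\to K$ with $\Delta(x)=\Phi(x-a(x))$. Apply 2.6 with $W=-\Delta$ and $\mu(x)=(a(x)-x)/\delta(x)$.

If $x\in A$ and $(x,\eta)\in\Gamma$, choose $b\in K$ with $\Delta(x+h\eta)=\Phi(x+h\eta-b)$. By (5), $x+h\eta$ lies between $b$ and $x$, and $\Delta(x)=\Phi(x-b)$. Thus $x+s\eta$ lies in $\Omega$, hence outside $A$. It follows that
$$(1-s/h)^n\mathscr L^n(A)\le\mathscr L^n(\{0<\delta_A^\phi\le s\}).$$
The right side tends to $0$ with $s$.

(b) Apply 2.6 with $W=\pm\Delta$ and $\mu=\pm\nu$. By (5), $\mu(x)$ is the only direction that $\Gamma$ assigns to $x\in A$.

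(c) If $A\subseteq\Omega_{2h}$ is a null Borel set and $|s|<h$, apply (b) to $F_{-s}$ and $F_s(A)\subseteq\Omega_h$. For general $s$, the domain of $F_s$ is a countable union of sets $\Omega_{2h}\cap F_s^{-1}(\Omega_{2h})$. On such a set, $F_s$ is a finite composition of steps shorter than $h$ that stay in $\Omega_{2h}$. $\square$

## 3 Lipschitz estimates

Throughout this section $\phi$ satisfies (1) at every $\eta\in S$. For any choice of the subgradient,
$$0\le L_\eta(v)\le L_\eta(v)+L_\eta(-v)=\phi(\eta+v)+\phi(\eta-v)-2.$$
So $\phi$ is differentiable away from $0$ and, being convex, is of class $\mathscr C^1$ there. Since $L_\eta$ grows at most linearly, $S$ is the union of the closed sets
$$S_M=\{\eta\in S:L_\eta(v)\le M|v|^2\text{ for all }v\},\qquad M=1,2,\dots$$
For $x\in\Omega$ put $p(x)=\operatorname{grad}\phi(\nu(x))$. This vector is constant along selected rays. For $h>0$ define
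$$E_{h,M}=\{x\in\Omega_h:\nu(x)\in S_M\}.$$

The first lemma is the familiar argument for a function pinched between two paraboloids; compare [CFM] and [Fa].

**3.1 Lemma.** *Let $E=E_{h,M}$ and $\Lambda=M/h$.*

*(a) $|\delta(x+v)-\delta(x)-p(x)\cdot v|\le\Lambda|v|^2$ for $x\in E$ and $v\in\mathbf R^n$.*

*(b) $|p(y)-p(x)|\le6\Lambda|y-x|$ for $x,y\in E$.*

*(c) $Q(x)$ exists for almost all $x\in E$.*

*(d) If $x\in E$ and $Q(x)$ exists, then $p(y)=p(x)+Q(x)(y-x)+o(|y-x|)$ as $E\ni y\to x$.*

*Proof.* Part (a) is (4) with $r_0=t+h$.

For (b), let $|w|=|y-x|$ and apply (a) to the increments from $y$ to $y+w$, from $x$ to $y+w$, and from $x$ to $y$. This gives $|(p(y)-p(x))\cdot w|\le(1+4+1)\Lambda|w|^2$.

For (c), assume $E\neq\varnothing$ and put
$$g(y)=\inf\{\delta(x)+p(x)\cdot(y-x)+\Lambda|y-x|^2:x\in E\}.$$
Then $g-\Lambda|\cdot|^2$ is concave, and (a) gives $0\le g-\delta\le2\Lambda\operatorname{dist}(\cdot,E)^2$, with the Euclidean distance. At a density point $x$ of $E$ we therefore have $g(y)-\delta(y)=o(|y-x|^2)$. By Alexandrov's theorem $g$ is pointwise twice differentiable almost everywhere, and (c) follows.

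For (d), fix $0<\varepsilon<1$ and let $|w|=\varepsilon|y-x|$. Expand $\delta(y+w)-\delta(y)$ once by (a) at $y$, and once by the Taylor expansion at $x$. We get
$$|(p(y)-p(x)-Q(x)(y-x))\cdot w|\le2\Lambda|w|^2+o(|y-x|^2).$$
Divide by $|w||y-x|$, let $y\to x$, and then let $\varepsilon\to0$. $\square$

The following estimate is the main step towards 1.2. Its constant involves no lower bound for the curvature of $S$.

**3.2 Theorem.** *Let $0<s<h$. For almost all $x\in E_{2h,M}$, both $Q(x)$ and $Q(F_s(x))$ exist, and*
$$0\le Q(x)-Q(F_s(x))\le\frac{28\,nM}{h^2}\,s\,\mathbf I.$$

*Proof.* Existence follows from 3.1(c) and 2.7(c), and the first inequality follows from (3). It suffices to prove the second inequality almost everywhere on one fixed vector $e$ with $|e|=1$, since $e$ can then run through a countable dense set.

Let $E=E_{h,M}$, $\Lambda=M/h$ and $\tau=1/(12\Lambda)$. For $x\in E$ define
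$$\pi(x)=p(x)\cdot e,\qquad q(x)=\limsup_{j\to\infty}j^2\bigl(\delta(x+e/j)+\delta(x-e/j)-2\delta(x)\bigr).$$
The function $q$ is Borel, $|q|\le2\Lambda$, and $q(x)=Q(x)e\cdot e$ whenever $Q(x)$ exists. By 3.1(b) we may extend $\pi$ to a $6\Lambda$-Lipschitz function on $\mathbf R^n$. Then
$$G(x)=x+\tau\pi(x)e$$
is a bi-Lipschitz map. By 3.1(c) and (d), its Jacobian at almost every point of $E$ equals
$$J=1+\tau q\in[5/6,\,7/6].$$

*Step 1: the translated rays.* On $X=G(E)$ define
$$W(G(x))=\Delta(x)+\bigl(\tfrac\tau2\pi(x)^2,\,0\bigr).$$
This choice is suggested by inf-convolution in the direction $e$; compare [LL]. We claim that $W$ is nonexpansive.

Let $x,y\in E$ and $\zeta=\tau(\pi(y)-\pi(x))$. Then $G(y)-G(x)=y+\zeta e-x$ and
$$\zeta\pi(y)=\tfrac\tau2\bigl(\pi(y)^2-\pi(x)^2\bigr)+6\Lambda\zeta^2.$$
By 3.1(a),
$$\begin{aligned}\phi(G(y)-G(x))&\ge\delta(y+\zeta e)-\delta(x)\\&\ge\delta(y)-\delta(x)+\zeta\pi(y)-\Lambda\zeta^2\\&=W_1(G(y))-W_1(G(x))+5\Lambda\zeta^2.\end{aligned}$$
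If $\zeta\ne0$, the required lexicographic inequality is strict in its first component. If $\zeta=0$, it reduces to $\Delta(y)-\Delta(x)\preceq\Phi(y-x)$. This proves the claim.

If $x\in E_{2h,M}$ and $|t|\le h$, then $F_t(x)\in E$ and $\pi(F_t(x))=\pi(x)$. Therefore
$$G(F_t(x))=G(x)+t\nu(x),\qquad W(G(x)+t\nu(x))=W(G(x))+t\Phi(\nu(x)).$$
Together with (5), this shows that the set $\Gamma$ of 2.6 assigns to $G(x)$ exactly the direction $\nu(x)$.

*Step 2: comparison of volumes.* Let $A\subseteq E_{2h,M}$ be a bounded Borel set, and put $\lambda=(1-s/h)^n$. Lemma 2.6, applied to $W$ and $G(A)$, gives $\mathscr L^n(G(F_s(A)))\ge\lambda\mathscr L^n(G(A))$. By the area formula,
$$\lambda\int_AJ\,d\mathscr L^n\le\int_{F_s(A)}J\,d\mathscr L^n.$$
On the other hand, 2.7(b) gives $\lambda\mathscr L^n(B)\le\mathscr L^n(F_{-s}(B))$ for every Borel set $B\subseteq F_s(A)\subseteq\Omega_h$. Applying this to the superlevel sets of $J$, we obtain
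$$\lambda\int_{F_s(A)}J\,d\mathscr L^n\le\int_AJ\circ F_s\,d\mathscr L^n.$$
Since $A$ is arbitrary, $J\circ F_s\ge\lambda^2J$ almost everywhere in $E_{2h,M}$. At such points
$$q-q\circ F_s\le\frac{(1-\lambda^2)J}{\tau}\le\frac{2ns}{h}\cdot\frac76\cdot\frac{12M}h=\frac{28\,nMs}{h^2}.\qquad\square$$

## 4 Differentiability points of order two and higher

*Proof of Theorem 1.2.* Clearly (c) implies (b).

**(a) implies (c).** Let $B\subseteq\Omega$ be a null set containing $\Omega\cap\Sigma_2^\phi(K)$ and the exceptional sets of 3.2 for all $M$ and all rational $0<s<h$. By 2.7(c), the set
$$B'=\bigcup_{s\in\mathbf Q}F_s(B\cap\operatorname{dmn}F_s)$$
is null.

Let $x=a+t_0\eta\in\Omega\setminus B'$, where $\eta=\nu(x)$ and $t_0=\delta(x)$. Write $r^*=r^*(a,\eta)$ and $D=(t_0+\mathbf Q)\cap(0,r^*)$. Then $a+t\eta\notin B$ for all $t\in D$. Choose $M$ with $\eta\in S_M$. By 3.2, the map $t\mapsto Q(a+t\eta)$ is Lipschitz on $D\cap(2h,r^*-2h)$ for each rational $h>0$. It therefore extends to a locally Lipschitz map $\widetilde Q$ on $(0,r^*)$.

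Let $0<t<r^*$, and choose $t_1<t<t_2$ with $t_1,t_2\in D$. By (3) we have $u_{t_2}\le u_t\le u_{t_1}$. Hence
$$\limsup_{v\to0}\frac{|u_t(v)-\frac12\widetilde Q(t)v\cdot v|}{|v|^2}\le\frac12\max_{i=1,2}\|\widetilde Q(t_i)-\widetilde Q(t)\|.$$
Letting $t_1,t_2\to t$, we see that $Q(a+t\eta)$ exists and equals $\widetilde Q(t)$. Together with 2.7(a), this proves (c).

**The two final assertions.** We have shown that every selected ray meeting $\Sigma_2^\phi(K)$ is contained in $B'$. If $\phi$ is strictly convex, all rays are selected, and the first assertion follows.

Suppose $\phi-c|\cdot|$ is convex, with $c>0$. Then $\phi$ is strictly convex, and
$$(\operatorname{grad}\phi(v)-\operatorname{grad}\phi(w))\cdot(v-w)\ge c|v-w|^2\qquad\text{for }|v|=|w|=1.$$
So $\operatorname{grad}\phi|S$ has a Lipschitz inverse, and $\nu|E_{h,M}$ is Lipschitz by 3.1(b). The coarea formula provides $t_j\downarrow0$ with $\mathscr H^{n-1}(B'\cap\{\delta=t_j\})=0$. The set $Z_2$ is covered by the images of the countably many sets $B'\cap\{\delta=t_j\}\cap E_{1/i,M}$ under the Lipschitz maps $x\mapsto(x-t_j\nu(x),\nu(x))$. Thus $\mathscr H^{n-1}(Z_2)=0$.

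**(b) implies (a).** Suppose (1) fails at $\eta$. We construct a compact set $K$ that violates (b). Take $p$ and $L$ as in 2.1, and let $T=p^\perp$. For $w\in T$ and $|\lambda|<1$,
$$L(w+\lambda\eta)=(1+\lambda)L\bigl(w/(1+\lambda)\bigr).$$
It follows that $\limsup_{T\ni v\to0}L(v)/|v|^2=\infty$.

For each $v\in T$ with $L(v)>0$ there is a linear form $\ell_v$ on $T$ such that
$$\ell_v(v)=1,\qquad L(w)\ge L(v)\ell_v(w)\quad\text{whenever }\ell_v(w)\ge1.\tag{6}$$
Indeed, a subgradient $\omega$ of $L|T$ at $v$ satisfies $\omega\cdot v\ge L(v)$, and we may take $\ell_v(w)=(\omega\cdot w)/(\omega\cdot v)$.

Choose $\rho>0$ such that $L\le1/4$ on $U=\{z\in T:|z|\le\rho\}$. Let $m_j=2^jm$, where the integer $m$ is large depending only on $n$. Choose $v_1,v_2,\ldots\in T\setminus\{0\}$ inductively so that, with
$$h_j=2^{-j}L(v_j),\qquad w_j=m_jv_j/2,\qquad\ell_j=\ell_{v_j},$$
we have
$$|w_j|\le\frac\rho{2j},\qquad h_j\ge j|w_j|^2,\qquad h_{j+1}\le\frac{h_j}3,\qquad|\ell_i(w_j)|<1\ \text{ for }i<j.$$
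Define the compact set
$$C=\{z\in U:\ell_j(z)\notin m_j\mathbf Z+(-1,0)\text{ for all }j\}.$$
It contains $0$. On a chord of $U$ parallel to $v_j$, the $j$-th condition removes intervals of length $|v_j|$ with period $m_j|v_j|\le\rho$. Their total length is at most $3\rho/m_j$. By Fubini's theorem, $\mathscr H^{n-1}(C)>0$ when $m$ is large.

Let $\kappa_j=\lfloor\ell_j/m_j\rfloor$. If $z,z'\in C$ and $\kappa_j(z)-\kappa_j(z')=d\ge1$, then
$$\ell_j(z-z')\ge(d-1)m_j+1\ge d.\tag{7}$$
Thus $\kappa_j$ is locally constant on $C$, and (6) gives
$$L(v_j)\bigl(\kappa_j(z)-\kappa_j(z')\bigr)\le L(z-z')\qquad\text{for all }z,z'\in C.$$
Taking one of the two points to be $0$, we find $|h_j\kappa_j|\le2^{-j}/4$ on $C$. So $g=\sum_jh_j\kappa_j$ is continuous on $C$, with
$$|g|\le1/4,\qquad g(z)-g(z')\le L(z-z').$$

Put $K=\{z-g(z)\eta:z\in C\}$. Let $z,z'\in C$ and $1/4<t<3/4$, and set $\lambda=t+g(z')\in(0,1)$. By convexity of $L$,
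$$\phi(\lambda\eta+z-z')=\lambda+\lambda L\bigl((z-z')/\lambda\bigr)\ge\lambda+L(z-z')\ge t+g(z),$$
with equality for $z'=z$. Therefore
$$\delta(z+t\eta)=t+g(z)\qquad\text{for }z\in C,\ 1/4<t<3/4.$$

Let $z_0$ be a density point of $C$ in $T$. For each large $j$ there is $z$ with $|z-z_0|\le|w_j|$ such that $z$, $z+w_j$ and $z+2w_j$ all lie in $C$. Write $D_jf=f(z+2w_j)-2f(z+w_j)+f(z)$. We note three facts.

- For every $i$, $D_j\kappa_i$ is an integer of modulus less than $2$.
- For $i<j$, $D_j\kappa_i=0$, by (7) and $|\ell_i(w_j)|<1$.
- $D_j\kappa_j$ is odd, because $\kappa_j(z+2w_j)=\kappa_j(z)+1$.

Consequently
$$|D_jg|\ge h_j-\sum_{i>j}h_i\ge\frac{h_j}2\ge\frac j2|w_j|^2.$$
A second order expansion of $\delta$ at $z_0+t\eta$ would give $D_jg=O(|w_j|^2)$. So $z_0+t\eta\in\Sigma_2^\phi(K)$ for all such $z_0$ and all $1/4<t<3/4$. These points form a set of positive measure. $\square$

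We now turn to a single ray and assume the hypotheses of 1.3. We use the notation of 2.1 with $p=\operatorname{grad}\phi(\eta)$, and write $r=r(a,\eta)$. For $v\in T$ we have $L(v)=\frac12Hv\cdot v+o(|v|^2)$.

**4.1 Lemma.**

*(a) Let $0<s_0<r_0<r$, and let $J\subseteq(s_0,r_0)$ be a compact interval. There are $C,\varepsilon>0$ with the following property. For $t\in J$ and $v\in T$ with $|v|\le\varepsilon$, there is $\gamma=\gamma(t,v)\in T$ with $|\gamma|\le C|v|$ such that*
$$u_t(v)=u_s(v-(t-s)\gamma)+(t-s)L(\gamma)\tag{8}$$
*for all $s_0\le s\le t$.*

*(b) If $r<\infty$, then $a+r\eta\in\Sigma_2^\phi(K)$.*

*Proof.* Suppose $0<t_*\le r$ and $\delta$ is differentiable at $x=a+t_*\eta$. By (4), differentiability is automatic if $t_*<r$. Since $\phi(\cdot-a)$ touches $\delta$ from above at $x$, the gradient is $p$.

If $b$ is a nearest point of $x$, then $\delta$ is affine on $[b,x]$, so $p\cdot(x-b)=\phi(x-b)=t_*$. Thus $x-b=t_*(\eta+w)$, with $w\in T$ and $L(w)=0$. Convexity of $L$ and positivity of $H$ give $w=0$. So $a$ is the only nearest point of $x$.

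For $(t,v)\in\mathbf R\times T$ near $(t_*,0)$, choose a nearest point $b$ of $y=a+t\eta+v$. Then $b\to a$ as $(t,v)\to(t_*,0)$. We may therefore write $y-b=\lambda(\eta+\gamma)$, where $\gamma\in T$, $\gamma\to0$ and $\lambda\to t_*$. Evaluating $\delta$ along $[b,y]$ gives (8) for $t-\lambda\le s\le t$.

(a) By compactness of $J$, only the bound on $\gamma$ remains to be shown. If it fails, there are $t_j\to t_*\in J$ and $v_j\to0$ such that the corresponding $\gamma_j\neq0$ satisfy $\gamma_j\to0$, $|v_j|/|\gamma_j|\to0$ and $\gamma_j/|\gamma_j|\to e$. Put $\tau_j=t_j-s_0$, $\tau=t_*-s_0$ and $\rho=r_0-s_0>\tau$. By (4) and (8),
$$t_jL(v_j/t_j)\ge u_{t_j}(v_j)\ge\tau_jL(\gamma_j)-\rho L\bigl((\tau_j\gamma_j-v_j)/\rho\bigr).$$
Dividing by $|\gamma_j|^2$ and passing to the limit gives $0\ge\frac12\tau(1-\tau/\rho)He\cdot e$. This is impossible.

(b) Suppose $\delta$ is pointwise twice differentiable at $a+r\eta$. Then $u_r(w)\ge-C|w|^2$ for small $w$. Use (8) with $t_*=s=r$, $v=0$ and $t$ slightly larger than $r$:
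$$u_t(0)\ge-C(t-r)^2|\gamma|^2+(t-r)L(\gamma)\ge0.$$
Hence $\delta(a+t\eta)=t$, contrary to the definition of $r$. $\square$

*Proof of Theorem 1.3.* Part (b) is 4.1(b). For (a), suppose $\delta$ is pointwise differentiable of order $k$ at $a+t_0\eta$, where $0<t_0<r$. Fix $s_0$, $r_0$ and $J$ as in 4.1(a), with $t_0\in J$.

Let $P$ and $V$ be the Taylor polynomials of order $k$ at $0$ of $L|T$ and $u_{t_0}|T$. Both vanish at $0$ together with their gradients. Their Hessians at $0$ are $H$ and $Q_{t_0}$. By (4),
$$-\frac H{r_0-t_0}\le Q_{t_0}\le\frac H{t_0},$$
and therefore
$$H+(t-t_0)Q_{t_0}\ \text{ is positive definite for all }t\in J.\tag{9}$$
The inverse function theorem gives a smooth map $\beta$, defined near $0$ in $T$, with
$$\beta(0)=0,\qquad\operatorname{grad}P(\beta(z))=\operatorname{grad}V(z),\qquad \mathrm D\beta(0)=H^{-1}Q_{t_0}.$$
We claim that, uniformly for $t\in J$,
$$u_t\bigl(z+(t-t_0)\beta(z)\bigr)=V(z)+(t-t_0)P(\beta(z))+o(|z|^k).\tag{10}$$
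Write $\beta=\beta(z)$ and $v=z+(t-t_0)\beta$. Every argument of $L$ and $u_{t_0}$ below is $O(|z|)$, uniformly in $t$. So replacing these functions by $P$ and $V$ costs $o(|z|^k)$.

*The case $t>t_0$.* Put $\tau=t-t_0$. By (2), $u_t(v)\le u_{t_0}(z)+\tau L(\beta)$, which is the upper bound in (10).

For the lower bound, let $\gamma=\gamma(t,v)$ and $\Psi(w)=V(v-\tau w)+\tau P(w)$. By (8), $u_t(v)=\Psi(\gamma)+o(|z|^k)$. The Hessian of $\Psi$ is
$$\tau\bigl(\mathrm D^2P(w)+\tau\mathrm D^2V(v-\tau w)\bigr).$$
By (9), for small $z$ the function $\Psi$ is convex on a ball about $0$ whose radius is independent of $t$ and $z$. Its gradient vanishes at $\beta$. Hence $\Psi(\gamma)\ge\Psi(\beta)=V(z)+\tau P(\beta)$.

*The case $t<t_0$.* Put $\tau=t_0-t$. By (2), $u_{t_0}(z)\le u_t(v)+\tau L(\beta)$, which is the lower bound in (10).

For the upper bound, let $\gamma=\gamma(t_0,z)$ and $\rho=t_0-s_0$. By (8), $u_{s_0}(z-\rho\gamma)=u_{t_0}(z)-\rho L(\gamma)$. So (2) gives
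$$u_{t'}(v')\le u_{t_0}(z)-\rho L(\gamma)+(t'-s_0)L\Bigl(\frac{v'-z+\rho\gamma}{t'-s_0}\Bigr)\qquad\text{for }t'>s_0,\ v'\in T.\tag{11}$$
We use this inequality twice.

First take $t'=t_0$ and $v'=z+\zeta$, where $\zeta=\kappa(\operatorname{grad}P(\beta)-\operatorname{grad}P(\gamma))$ and $0<\kappa\le1$ is a constant. Then
$$V(z+\zeta)-V(z)\le\rho\bigl(P(\gamma+\zeta/\rho)-P(\gamma)\bigr)+o(|z|^k).$$
Since $\operatorname{grad}V(z)=\operatorname{grad}P(\beta)$, Taylor's formula yields
$$(\operatorname{grad}P(\beta)-\operatorname{grad}P(\gamma))\cdot\zeta\le C'|\zeta|^2+o(|z|^k),$$
with $C'\ge1$ independent of $\kappa$. Choose $\kappa=1/(2C')$. As $\operatorname{grad}P$ is bi-Lipschitz near $0$, we obtain
$$|\beta-\gamma|^2=o(|z|^k).\tag{12}$$

Next take $t'=t$ and $v'=v$ in (11). The number $\sigma=t-s_0=\rho-\tau$ is bounded away from $0$ on $J$, and
$$u_t(v)-V(z)+\tau P(\beta)\le\tau P(\beta)+\sigma P\Bigl(\gamma+\frac\tau\sigma(\gamma-\beta)\Bigr)-(\tau+\sigma)P(\gamma)+o(|z|^k).$$
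Expand $P$ at $\gamma$ on the right side. The terms of order zero and one cancel, leaving $O(|\beta-\gamma|^2)+o(|z|^k)$. By (12), this completes the proof of (10).

*Conclusion.* By (9), the map $(t,z)\mapsto a+t\eta+z+(t-t_0)\beta(z)$ is a smooth local diffeomorphism at $(t,0)$ for each $t$ in the interior of $J$. By (10), in these coordinates $\delta$ differs by $o(|z|^k)$ from the smooth function $t+V(z)+(t-t_0)P(\beta(z))$. So $\delta$ is pointwise differentiable of order $k$ at $a+t\eta$. The intervals $J$ exhaust $(0,r)$, and the dichotomy follows.

Finally, let $B=\mathbf I+(t-t_0)H^{-1}Q_{t_0}$. The quadratic terms of (10) give
$$B^{\mathsf T}Q_tB=Q_{t_0}+(t-t_0)Q_{t_0}H^{-1}Q_{t_0}=B^{\mathsf T}Q_{t_0}.$$
Hence $Q_t=Q_{t_0}B^{-1}$, and $t_0$ may now be any point of $(0,r)$. $\square$

**4.2 Remark.** The inclusion for $R$ in 1.1 can be strict. We modify an example in [KS, §4], replacing its geometric sequence by a harmonic one. In the Euclidean plane let
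$$K=\{0\}\cup\{(\pm1/j,0):j=1,2,\dots\}.$$
Then $r(0,e_2)=\infty$. The distance from $(y,0)$ to $K$ is $O(y^2)$. So $\delta(y,t)=t+O(y^4)$ locally uniformly in $t>0$, and $I(0,e_2)$ is disjoint from $\Sigma_2^\phi(K)$.

For $c=\pm1/j$ with $j\ge2$, let $V_c$ be the open interval of those $y$ for which $(c,0)$ is the only nearest point of $(y,0)$. Let $\sigma>1$, $t>0$ and $y\in V_c$. Then $(y,t)\in K_\sigma$ if and only if $c+\sigma(y-c)$ lies in the closure of $V_c$. This condition selects the fraction $1/\sigma$ of $V_c$. Since $V_c$ has length $O(c^2)$, the density of $K_\sigma$ at $(0,t)$ is $1/\sigma<1$. Thus $\underline r(0,e_2)=0$.

The whole ray $I(0,e_2)$ therefore lies in $\{a+t\eta:\underline r(a,\eta)\le t<r(a,\eta)\}$, but none of its points belongs to $R$.

The last theorem shows that for degenerate norms the dichotomy of 1.3 can fail, both forward and backward, although 1.2 still applies.

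**4.3 Theorem.** *There are a strictly convex norm on $\mathbf R^3$, real analytic away from $0$, a closed set $K$, and an infinite ray that contains exactly one point at which $\delta$ is pointwise twice differentiable.*

*Proof.* Let $\phi(x)=((x_1^2+x_3^2)^2+x_2^4)^{1/4}$. This is the $\ell^4$ sum of two Euclidean norms, so it is strictly convex. Let
$$K=\{(s^2,s,0):s\in\mathbf R\}\cup\{(-s,0,-s^2/4):s\ge0\}.$$
Since $0\in K\subseteq\{x_3\le0\}$ and $\phi(x)\ge|x_3|$, we have $r(0,e_3)=\infty$.

Let $x=(y_1,y_2,t)$, where $y\to0$ and $t$ stays in a compact subset of $(0,\infty)$. For $b$ on the first and on the second curve, $\phi(x-b)^4-t^4$ equals respectively
$$2t^2(y_1-s^2)^2+(y_1-s^2)^4+(y_2-s)^4\qquad\text{and}\qquad2t^2\omega+\omega^2+y_2^4,$$
where $\omega=(y_1+s)^2+ts^2/2+s^4/16$. Both expressions are $O(|y|^2)$ at $s=0$. So their minimisers satisfy $s=O(|y|^{1/2})$ and $s=O(|y|)$, respectively. Up to $o(|y|^2)$, the two minima are therefore
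$$\min_{\sigma\ge0}\bigl(2t^2(y_1-\sigma)^2+\sigma^2\bigr)\qquad\text{and}\qquad\min_{s\ge0}\bigl(2t^2(y_1+s)^2+t^3s^2\bigr).$$
Computing these and taking fourth roots, we find, locally uniformly in $t>0$,
$$\delta(y_1,y_2,t)=t+o(|y|^2)+\begin{cases}\dfrac{y_1^2}{2(t+2t^3)}&\text{if }y_1\ge0,\\[2mm]\dfrac{y_1^2}{2(t+2)}&\text{if }y_1\le0.\end{cases}$$
If $t\ne1$, the two coefficients differ, so $te_3\in\Sigma_2^\phi(K)$. Near $e_3$ we have $\delta=t+y_1^2/6+o(|y|^2+|t-1|^2)$, so $e_3\notin\Sigma_2^\phi(K)$. $\square$

## References

[Ab] T. Abatzoglou, Finite-dimensional Banach spaces with a.e. differentiable metric projection, *Proc. Amer. Math. Soc.* 78 (1980), 492–496.

[Al] A. D. Alexandrov, Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, *Leningrad State Univ. Ann. Math. Ser.* 6 (1939), 3–35.

[AKP] L. Ambrosio, B. Kirchheim, A. Pratelli, Existence of optimal transport maps for crystalline norms, *Duke Math. J.* 125 (2004), 207–241.

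[As] E. Asplund, Differentiability of the metric projection in finite-dimensional Euclidean space, *Proc. Amer. Math. Soc.* 38 (1973), 218–219.

[BG] S. Bianchini, M. Gloyer, On the Euler–Lagrange equation for a variational problem: the general case II, *Math. Z.* 265 (2010), 889–923.

[CFM] L. Caffarelli, M. Feldman, R. McCann, Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs, *J. Amer. Math. Soc.* 15 (2002), 1–26.

[CCHW] P. Cannarsa, W. Cheng, J. Hong, W. Wei, On the cut locus of Hamilton–Jacobi equations I: structure and propagation via the touching approach, arXiv:2609.02879.

[C1] L. Caravenna, A proof of Sudakov theorem with strictly convex norms, *Math. Z.* 268 (2011), 371–407.

[C2] L. Caravenna, A proof of Monge problem in $\mathbf R^n$ by stability, *Rend. Istit. Mat. Univ. Trieste* 43 (2011), 31–51.

[Fa] A. Fathi, Regularity of $C^1$ solutions of the Hamilton–Jacobi equation, *Ann. Fac. Sci. Toulouse Math.* 12 (2003), 479–516.

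[Fe] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[HS] D. Hug, M. Santilli, Curvature measures and soap bubbles beyond convexity, arXiv:2204.04909.

[Ke] A. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[KS] S. Kolasiński, M. Santilli, Regularity of the distance function from arbitrary closed sets, arXiv:2106.15955.

[LL] J.-M. Lasry, P.-L. Lions, A remark on regularization in Hilbert spaces, *Israel J. Math.* 55 (1986), 257–266.

[RZ] J. Rataj, L. Zajíček, Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces, arXiv:0911.4020.

[Sj] T. Sjödin, On almost everywhere differentiability of the metric projection on closed sets in $l^p(\mathbf R^n)$, $2<p<\infty$, *Czechoslovak Math. J.* 68 (2018), 943–951.

[Za] L. Zajíček, Differentiability of the distance function and points of multi-valuedness of the metric projection in Banach space, *Czechoslovak Math. J.* 33 (1983), 292–308.
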